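# A short proof and a sharp correction of a convergence theorem for distributed optimization with delays and disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Yu, Huang and Jiang gave gain and delay conditions under which an internal-model protocol solves a distributed optimization problem. Their network is a strongly connected weight-balanced digraph, and their costs are strongly convex with Lipschitz gradients. The conditions contain an undefined constant $a_3$. First, we replace their Lyapunov–Razumikhin argument by one energy identity. Second, we deduce their theorem, with its inequalities unchanged, whenever $a_3$ is at least its apparently intended value and satisfies one frequency inequality. Third, we show that the theorem is false whenever that inequality fails, even without delay. Sampled-data communication is covered under the same conditions. Finally, two examples show that the intended value of $a_3$ suffices for the internal model and gain ratio used by those authors, but not in general.

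**Keywords:** distributed optimization, internal model principle, directed network, time-varying delay, Popov multiplier.

## 1 Introduction

In distributed optimization, agents minimize a sum of private costs by exchanging information with their neighbors. Kia, Cortés and Martínez [4] introduced a proportional-integral algorithm for this problem on weight-balanced digraphs. Two obstacles to using such algorithms have received much attention. Disturbances were rejected by an internal model in [10], and communication delays were treated by passivity in [2]. Dissipativity analyses on digraphs, without delays or disturbances, appear in [5, 7].

Xu, Yu, Huang and Jiang [11] treat both obstacles together. Their main result, [11, Theorem 2], is the subject of this paper, and we know of no earlier proof other than theirs. That proof splits the state into five blocks, transforms the delayed equation, and estimates three integral terms under a Razumikhin condition.

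The statement needs a correction. It involves a constant $a_3$ that is never defined, and it is false in general for the value that appears to be intended (Remark 2). We therefore do not prove it unconditionally for that value. Our contributions are as follows.

1. We prove a convergence criterion from one energy identity and Plancherel's theorem (Theorem 1). No block decomposition, model transformation or stability theorem for delay equations is needed.
2. We deduce [11, Theorem 2], with its gain conditions and delay bound as printed, for every $a_3$ that is at least the intended value and satisfies the frequency inequality (14) (Theorem 2).
3. We construct a counterexample whenever (14) fails (Theorem 3). Thus, for each internal model and gain ratio, Theorem 2 covers every $a_3$, from the intended value upward, for which the statement is true.

The tools have precedents. The energy is of Popov type [9]. Its Bregman term is the Lyapunov function of [8], and the link between Bregman functions and Popov's criterion is explained in [6]. Differentiating the gradient along trajectories is familiar from Hessian-driven damping [1]. The closest construction we know is the storage function of Li, Chesi and Hong [5, Lemma 2], which combines a squared velocity term with cost differences for the algorithm without delays or disturbances. Treating the delay as an $L^2$-bounded perturbation follows [3].

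Section 2 contains the preliminaries, Section 3 the results, Section 4 the examples, and Section 5 the conclusion.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_T$ for the norm of $L^2(0,T)$, and $L^2$ for $L^2(0,\infty)$. The conjugate transpose is $\dagger$. Kronecker products with identity matrices are omitted. The letter $C$ denotes constants that may depend on the solution but not on $T$.

## 2 Preliminaries

### 2.1 Algebraic graph theory

Consider a digraph on $N\ge2$ nodes with weights $a_{ij}\ge0$ and Laplacian $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. Let the columns of $Q_2$ be an orthonormal basis of $1_N^\perp$, and put
$$\Pi=Q_2Q_2^\top,\qquad J=Q_2^\top LQ_2,\qquad \underline\lambda=\lambda_{\min}(J+J^\top).$$
If the digraph is weight-balanced, then $1_N^\top L=0$ and $2x^\top Lx=\sum_{i,j}a_{ij}\|x_i-x_j\|^2$. If it is also strongly connected, it follows that $\underline\lambda>0$ and
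$$\Pi L=L\Pi=L,\qquad \|L\|=\|J\|,\qquad x^\top Lx\ge\tfrac12\underline\lambda\|\Pi x\|^2.\tag{1}$$

### 2.2 Definitions and lemmas

An *internal model* consists of a real companion matrix $\Phi$ with spectrum on the imaginary axis, the row $\Psi=(1,0,\dots,0)$, and a column $P$ for which $H=\Phi+P\Psi$ is Hurwitz. Fix $U\succ0$ with $UH+H^\top U\preceq-2I$. For $\kappa>0$, define
$$K(s)=\Psi(sI-H)^{-1}P,\qquad b=\sup_{\omega\in\mathbb R}|\omega K(\mathrm i\omega)|,\qquad \varrho=\sup_{\omega\in\mathbb R}\operatorname{Re}\big[(\kappa-\mathrm i\omega)(1+K(\mathrm i\omega))\big].$$
Both suprema are finite because $K$ is stable and strictly proper.

**Lemma 1.** $b\le\|UHP\|$.

*Proof.* Put $c=UHP$ and $\xi(\omega)=(\mathrm i\omega I-H)^{-1}HP$. Then $\operatorname{Re}\xi^\dagger c=-\operatorname{Re}\xi^\dagger UH\xi\ge\|\xi\|^2$. So every $\xi(\omega)$ lies in the ball with center $c/2$ and diameter $\|c\|$. Now use $\mathrm i\omega K(\mathrm i\omega)=\Psi(\xi(\omega)-\xi(0))$. ∎

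**Lemma 2.** *Let $x,\gamma$ be locally Lipschitz on $[0,\infty)$, with $\dot\gamma=H\gamma+P\dot x$. Put $z=\Psi\dot\gamma+(\varrho-\kappa)\dot x$. Then, for all $T>0$,*
$$\|\Psi\dot\gamma\|_T\le b\|\dot x\|_T+C,\qquad \int_0^T(\dot x+\kappa x)^\top z\,dt\ge-C.$$

*Proof.* It suffices to treat scalar $x$. The system with state $(x,\gamma)$ and input $\dot x$ is controllable by the eigenvector test. Indeed, $H$ is invertible, and a left eigenvector of $H$ annihilating $P$ would give a common eigenvalue of $H$ and $\Phi$. We may therefore extend $(x,\gamma)$ backward to a solution that vanishes for $t\le-1$. Integrals over $[-1,0]$ contribute only constants.

For the first bound, replace $x(t)$ by $x(T)$ for $t>T$, and let $\gamma$ follow its equation. The transfer function from $\dot x$ to $\Psi\dot\gamma$ is $sK(s)$, so Plancherel's theorem gives the bound.

For the second, continue $x$ by $e^{-\kappa(t-T)}x(T)$ instead. Then $\dot x+\kappa x=0$ after $T$, and Plancherel's theorem gives
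$$\int_{-1}^T(\dot x+\kappa x)z\,dt=\frac1{2\pi}\int_{\mathbb R}\omega^2\Big(\varrho-\operatorname{Re}\big[(\kappa-\mathrm i\omega)(1+K(\mathrm i\omega))\big]\Big)|\hat x(\omega)|^2d\omega\ge0.\qquad∎$$

### 2.3 Problem formulation

Agent $i$ has a cost $f_i:\mathbb R^n\to\mathbb R$ and dynamics
$$\dot x_i=u_i+d_i,\qquad d_i=\Psi q_i,\qquad \dot q_i=\Phi q_i.\tag{2}$$
The disturbances of [11], generated by a linear exosystem with imaginary spectrum, have this form: take $\Phi$ to be the companion matrix of the exosystem's minimal polynomial.

**Assumption 1.** The digraph is weight-balanced and strongly connected.

**Assumption 2.** Each $f_i$ is differentiable, and $\nabla f_i$ is $\hat l$-Lipschitz.

**Assumption 3.** Each $f_i$ is $\check m$-strongly convex, with $\check m>0$.

Write $F(x)=\sum_if_i(x_i)$, and let $x^*$ consist of $N$ copies of the unique minimizer of $\sum_if_i$. The goal is $x(t)\to x^*$.

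## 3 Main results

### 3.1 Optimization protocol with communication delays

The protocol of [11], with gains $\alpha,\beta,k>0$, is
$$u=-\alpha\nabla F(x)-w-\Psi\eta-\beta Lx_\tau,\qquad \dot w=kLx_\tau,\qquad \dot\eta=H\eta+Pu.\tag{3}$$
Here $x_\tau(t)=x(t-\tau(t))$, and $\tau$ is any measurable function with values in $[0,\bar\tau]$. With $\gamma=\eta-q$, the closed loop is
$$\dot x=-\alpha\nabla F(x)-w-\Psi\gamma-\beta Lx_\tau,\qquad \dot w=kLx_\tau,\qquad \dot\gamma=H\gamma+P\dot x.\tag{4}$$
The system is globally Lipschitz. For continuous initial histories, its solutions therefore exist on $[0,\infty)$ and are locally Lipschitz there. Identities involving derivatives are understood almost everywhere.

**Remark 1.** We correct three evident misprints of [11]. The Lipschitz bound concerns $\nabla f_i$, the $\beta$-term carries the weights $a_{ij}$ as in [11, (10)], and the inequality for $U$ is the one in Section 2.2.

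From now on,
$$\kappa=k/\beta,\qquad A=\alpha\hat l,\qquad B=\beta\|L\|.$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold and*
$$\alpha\check m-\varrho>(A+\kappa+b)B\bar\tau+\frac{(\kappa+B)^2}{\beta\underline\lambda}(B\bar\tau)^2.\tag{5}$$
*Then every solution of (4) with $\sum_iw_i(0)=0$ satisfies $(x,w,\gamma)\to(x^*,-\alpha\nabla F(x^*),0)$.*

*Proof.* Let $x$ and $w$ now denote the deviations from their claimed limits. Put
$$h(x)=\alpha\nabla F(x^*+x)-\alpha\nabla F(x^*),\qquad e=\beta L(x-x_\tau).$$
Then
$$\dot x=-h(x)-w-\Psi\gamma-\beta Lx+e,\qquad \dot w=\kappa(\beta Lx-e).\tag{6}$$
By (1), $\Pi e=e$. Also $\Pi w=w$, because $\sum_iw_i$ is constant and initially zero. For $t\ge\bar\tau$ we have $\|e(t)\|\le B\int_0^{\bar\tau}\|\dot x(t-\theta)\|\,d\theta$, so Minkowski's inequality gives
$$\|e\|_T\le B\bar\tau\|\dot x\|_T+C.\tag{7}$$

*The energy identity.* Since $\alpha\check m>\varrho$, the map $g(x)=h(x)-\varrho x$ is the gradient of a convex function $G$ with $G(0)=0$. Define
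$$y=\dot x+\kappa x-e,\qquad V=\tfrac12\|y\|^2+\kappa\big(x^\top g(x)-G(x)\big).$$
Convexity gives $V\ge0$. By (6), $y=\kappa x-h(x)-w-\Psi\gamma-\beta Lx$, so $y$ is locally Lipschitz however irregular $\tau$ is. Let $\dot g$ and $\dot h$ be the time derivatives of $g(x(t))$ and $h(x(t))$, and let $z$ be as in Lemma 2. Then
$$\dot y=-(\dot g+z)-\beta Ly+(\kappa I-\beta L)e.$$
Since $\dot V=y^\top\dot y+\kappa x^\top\dot g$, we obtain
$$\dot V=-\dot x^\top\dot g-(\dot x+\kappa x)^\top z+e^\top(\dot g+z)+\big[y^\top(\kappa I-\beta L)e-\beta y^\top Ly\big].\tag{8}$$

We bound the four terms in order.

- Strong convexity, applied to difference quotients, gives $\dot x^\top\dot g\ge(\alpha\check m-\varrho)\|\dot x\|^2$.
- The integral of the second term over $[0,T]$ is at most $C$, by Lemma 2.
- We have $\dot g+z=\dot h-\kappa\dot x+\Psi\dot\gamma$ and $\|\dot h\|\le A\|\dot x\|$. Hence Lemma 2 gives $\|\dot g+z\|_T\le(A+\kappa+b)\|\dot x\|_T+C$.
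- By (1) and $\Pi e=e$, the bracket is at most
$$(\kappa+B)\|\Pi y\|\|e\|-\frac{\beta\underline\lambda}2\|\Pi y\|^2\le\frac{(\kappa+B)^2}{\beta\underline\lambda}\|e\|^2-\frac{\beta\underline\lambda}4\|\Pi y\|^2.$$

Let $\varepsilon>0$ be the difference between the two sides of (5). Integrating (8) and using (7) and $V\ge0$, we get
$$\varepsilon\|\dot x\|_T^2+\frac{\beta\underline\lambda}4\|\Pi y\|_T^2\le C(1+\|\dot x\|_T).\tag{9}$$
Therefore $\dot x,\Pi y\in L^2$.

*Convergence.* Now $e\in L^2$ by (7), and $\gamma\in L^2$ because $H$ is Hurwitz. Consequently,
$$\kappa\Pi x=\Pi(y-\dot x+e)\in L^2,\qquad (I-\Pi)h(x)=-(I-\Pi)(\dot x+\Psi\gamma)\in L^2.$$
Since
$$\alpha\check m\|x\|^2\le x^\top h(x)\le\|x\|\big(A\|\Pi x\|+\|(I-\Pi)h(x)\|\big),$$
we have $x\in L^2$. Equations (6) and (4) then give $w,\dot w,\dot\gamma\in L^2$. A function that lies in $L^2$ together with its derivative tends to zero, so $x,w,\gamma\to0$. ∎

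To state the theorem of [11], we recall its constants. Let $\sigma>0$, $p>1$, $a_1=\|\Psi\|=1$ and $a_2=|\Psi P|$, and put
$$\Lambda=\begin{pmatrix}2(\beta-k)(J+J^\top)&2I\\2I&4I\end{pmatrix},\qquad D_1=\begin{pmatrix}2\sigma&2\\2&2\beta/k\end{pmatrix},$$
$$\underline\lambda'=\lambda_{\min}(\Lambda-2I),\qquad a_4=(8+\sigma)a_1^2+\underline\lambda'+1,\qquad \lambda=\lambda_{\max}(U),\qquad \mu=\lambda_{\max}(D_1),$$
$$\delta=\frac{\mu}{\lambda_{\min}(\operatorname{diag}(D_1,a_3U))},\qquad \zeta=3\sigma+a_3\lambda+(4\sigma\delta+2\delta a_3\lambda)(A^2+a_1^2+a_2^2).$$
The conditions of [11, Theorem 2] are
$$4\sigma\alpha\check m-a_2^2\sigma-4A^2-4\sigma-8a_2^2-a_3a_4-\underline\lambda'>0,\tag{10}$$
$$\beta>2/\underline\lambda+k,\tag{11}$$
$$\bar\tau<\frac{\underline\lambda'}{2\sigma(\beta-k)\big[(\beta+k)\|J\|^2+\beta^3\|J^2\|^2\big]+p\zeta(\mu+1)}.\tag{12}$$

**Remark 2.** No definition of $a_3$ is given in [11]. We take the intended value to be $\|UHP\|^2$. This is the constant that Young's inequality produces for the internal-model cross term in that proof. For the example of [11] it equals $5.3369\ldots$, where $5.377$ is printed.

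**Theorem 2.** *Let $a_3$ satisfy*
$$a_3\ge\|UHP\|^2,\tag{13}$$
$$1+\tfrac14(a_2^2+a_3)\ge\varrho.\tag{14}$$
*Suppose that Assumptions 1–3 and (10)–(12) hold. Then, under protocol (3), $x(t)\to x^*$ for all initial data with $\sum_iw_i(0)=0$.*

*Proof.* We check (5). Condition (11) gives $\kappa<1$ and $B\ge\beta\underline\lambda/2>1$. It also shows that the upper left block of $\Lambda-2I$ exceeds $2I$. The other three blocks equal $2I$, so $0<\underline\lambda'\le2$.

Since $a_4>\sigma$, condition (10) gives
$$A\ge\alpha\check m>1+\tfrac14(a_2^2+a_3)+A^2/\sigma.$$
This has three consequences:

- $\alpha\check m-\varrho>A^2/\sigma$, by (14).
- $A>1+a_3/4\ge\sqrt{a_3}\ge b$, by (13) and Lemma 1.
- $A>1+A^2/\sigma\ge2A/\sqrt\sigma$, so $\sigma>4$.

In particular $D_1\succ0$, $\zeta\ge3\sigma$ and $\mu\ge2\sigma>8$.

Next, $\|Jv\|\ge\frac12\underline\lambda\|v\|$ for all $v$, so $\|J^2\|\ge\frac12\underline\lambda\|J\|$. With (11), this gives $(\beta-k)\beta^3\|J^2\|^2\ge B^2$. Hence (12) implies
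$$\bar\tau<\frac2{2\sigma B^2+27\sigma}<\frac1{\sigma(B^2+9)}.$$
Using $B^2+9\ge6B$, we find that the right side of (5) is at most
$$3AB\bar\tau+2B^4\bar\tau^2<\frac A{2\sigma}+\frac2{\sigma^2}<\frac{A^2}\sigma<\alpha\check m-\varrho.\qquad∎$$

Thus [11, Theorem 2] holds for every internal model once one defines
$$a_3=\max\{\|UHP\|^2,\ 4\varrho-4-a_2^2\}.$$
The proof of convergence is now complete. The next result shows that (14) cannot be weakened.

**Theorem 3.** *Fix an internal model, a ratio $\kappa\in(0,1)$, and any $a_3>0$ that violates (14). There are a directed cycle with unit weights, quadratic costs on $\mathbb R^4$, and parameters with $k/\beta=\kappa$ for which the following holds. Assumptions 1–3 and (10)–(12) are satisfied, but (4) with $\tau\equiv0$ has a solution with $\sum_iw_i(0)=0$ and $\|x(t)\|\to\infty$.*

*Proof.* Choose $\alpha$ with $1+(a_2^2+a_3)/4<\alpha<\varrho$, and put
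$$M(s)=\frac s{s+\kappa},\qquad \phi(s)=\alpha+s(1+K(s)).$$
On the imaginary axis,
$$\operatorname{Re}(M\phi)(\mathrm i\omega)=\frac{\omega^2}{\omega^2+\kappa^2}\Big(\alpha-\operatorname{Re}\big[(\kappa-\mathrm i\omega)(1+K(\mathrm i\omega))\big]\Big),$$
which is negative for some $\omega\ne0$. Since $\phi$ is a nonconstant rational function, we can fix a nearby $s$ with $\operatorname{Re}s>0$, $\operatorname{Re}(M\phi)<0$ and $\phi\notin\mathbb R$. From now on, $M$ and $\phi$ denote their values at $s$. Note that $\operatorname{Re}M>0$.

*The graph.* The half-line $\{-M(\phi+d):d\ge0\}$ starts in the open right half-plane and crosses the imaginary axis away from $0$. For large $N$, it therefore contains a point with $d>0$ and argument $\pm(\pi/2-\pi/N)$. For the corresponding sign,
$$-M(\phi+d)=R(1-\nu),\qquad R>0,\qquad \nu=e^{\mp2\pi\mathrm i/N}.$$
Take the directed cycle $(Lx)_j=x_j-x_{j+1}$, with indices modulo $N$. Choose $\beta>R$ so large that (11) holds with $k=\kappa\beta$.

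*The costs.* Identify $\mathbb R^4$ with $\mathbb C^2$, and set
$$v_j=\big(\sqrt{1-R/\beta},\ \sqrt{R/\beta}\,\nu^j\big)^\top,\qquad c_j=-\phi v_j-\frac\beta M(Lv)_j.$$
Then $v_j^\dagger c_j=-\phi-R(1-\nu)/M=d$. The costs
$$f_j(\xi)=\frac12\|\xi\|^2+\frac{|c_j^\dagger\xi|^2}{2\alpha d}$$
satisfy Assumptions 2 and 3 with $\check m=1$. Their gradients are complex-linear, and $\alpha\nabla f_j(v_j)=\alpha v_j+c_j$.

*The solution.* Put
$$x=e^{st}v,\qquad w=\frac ksLx,\qquad \gamma=s(sI-H)^{-1}Px.$$
The last two equations of (4) hold, and $\sum_jw_j=0$. Since $\beta+k/s=\beta/M$, the first equation reads $\phi v+c+(\beta/M)Lv=0$, which is the definition of $c$. This solution grows exponentially.

Finally, the left side of (10) is affine in $\sigma$, with slope $4\alpha-4-a_2^2-a_3>0$. So (10) holds for large $\sigma$, and then (12) holds for small $\bar\tau>0$. ∎

**Remark 3.** One error in the argument of [11] is the matrix $\Lambda$. Differentiating the Lyapunov function used there actually produces
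$$\begin{pmatrix}2(\sigma\beta-k)(J+J^\top)&2\sigma I\\2\sigma I&4I\end{pmatrix}.$$
This equals $\Lambda$ only for $\sigma=1$, whereas (10) and (11) force $\sigma>4$.

### 3.2 Optimization protocol with sampled-data communication

Let $0=t_0<t_1<\cdots$ tend to infinity, with $t_{j+1}-t_j\le\bar\tau$. In (3), replace $x_\tau(t)$ by $x(t_j)$ on $[t_j,t_{j+1})$.

**Corollary 1.** *Under the hypotheses of Theorem 1 or Theorem 2, the sampled-data protocol gives $x(t)\to x^*$ whenever $\sum_iw_i(0)=0$.*

*Proof.* As in [11], take $\tau(t)=t-t_j$ on $[t_j,t_{j+1})$. This delay is measurable and bounded by $\bar\tau$. ∎

## 4 Numerical examples

In both examples $\Phi=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $UH+H^\top U=-2I$.

**Example 1.** The example of [11] uses $P=(-1/8,-1/16)^\top$ and $\kappa=4/5$. Here $UHP=(-29/32,\,17/8)^\top$, so $\|UHP\|^2=5465/1024$. Moreover,
$$1+K(s)=\frac{s^2+1}{s^2+s/8+17/16}.$$
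With $r=1-\omega^2$,
$$\operatorname{Re}\big[(\kappa-\mathrm i\omega)(1+K(\mathrm i\omega))\big]=\frac{\frac{37}{40}r^2-\frac3{40}r}{r^2+\frac7{64}r+\frac5{256}}<2,$$
because $\frac{43}{40}r^2+\frac{47}{160}r+\frac5{128}$ has negative discriminant. Thus $\varrho\le2$, and (14) follows from (13). For this internal model and ratio, Theorem 2 applies both with $a_3=\|UHP\|^2$ and with the printed value $5.377$.

**Example 2.** Take $P=(-1,9/10)^\top$ and $\kappa=1/2$. Then
$$H=\begin{pmatrix}-1&1\\-0.1&0\end{pmatrix},\qquad U=\begin{pmatrix}1.1&-1\\-1&21\end{pmatrix},\qquad UHP=\begin{pmatrix}1.99\\0.2\end{pmatrix},\qquad 1+K(s)=\frac{s^2+1}{s^2+s+0.1}.$$
Setting $\omega=0$ gives $\varrho\ge5$. For $a_3=\|UHP\|^2=4.0001$, the left side of (14) is less than $2.26$. By Theorem 3, the statement of [11, Theorem 2] is false with this value of $a_3$.

## 5 Conclusion

Under Assumptions 1–3 and condition (5), convergence of the delayed internal-model protocol follows from the single identity (8). For a fixed internal model, a fixed ratio $k/\beta\in(0,1)$ and any $a_3\ge\|UHP\|^2$, the conditions of [11] guarantee convergence for all admissible graphs, costs and gains if and only if (14) holds. We make no claim that the delay bound in (5) is optimal.
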